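# Tight Bounds for Stable Phi-Regret Minimization with Finitely Many Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated dynamics for extensive-form correlated equilibria are built from $\Phi$-regret minimizers that are *stable*, meaning that consecutive strategies are at distance at most $\kappa\le 1$. Anagnostides, Farina, Kroer, Celli and Sandholm (2022) obtain such minimizers when the fixed points of the deviations are themselves stable. We determine how far their template can be improved.

Take payoffs in $[-1,1]$, measure distances in the corresponding dual norm, and let the horizon be $T\ge d$. In the worst case over strategy sets and over sets of at most $2^d$ linear deviations, the minimax $\Phi$-regret of a $\kappa$-stable learner is
$$\Theta\Big(\sqrt{dT}+\frac d\kappa\log\Big(1+\frac{\kappa T}{d}\Big)\Big).$$
External regret has no such logarithmic factor. Our lower bound holds for every learner. It uses purpose-built deviations on a sequence-form polytope of size polynomial in $d$ and $1/\kappa$. The matching upper bound comes from a new reduction to external regret, which assumes nothing about fixed points and has a predictive version. For trigger and coarse trigger deviations, that version takes time polynomial in the game and in $1/\kappa$ per round.

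## 1 Introduction

No-regret learning is a standard way to reach correlated outcomes in large games. Each player compares its play with a set $\Phi$ of deviations. If no deviation would have gained much, the average play is an approximate equilibrium. In extensive-form games, *trigger deviations* lead to extensive-form correlated equilibria (EFCE), and *coarse trigger deviations* lead to extensive-form coarse correlated equilibria (EFCCE).

Anagnostides et al. [2022] improved the rate of convergence to these equilibria from $T^{-1/2}$ to $T^{-3/4}$. Their learners are *predictive*, so their regret is small when the utilities change slowly. They are also *stable*, which makes the other players' utilities change slowly.

Both properties come from a general template (their Theorem 3.2). It runs a predictive regret minimizer over $\Phi$, plays fixed points of its outputs, and assumes that those fixed points move slowly. Verifying this assumption is the technical core of their paper. With at most $|\mathcal A|$ actions per information set and depth $\mathfrak D$, they bound the sensitivity of the fixed points by $O(|\mathcal A|\mathfrak D)$ for EFCE and by $O(\mathfrak D)$ for EFCCE. The learning rate must shrink by the same factor.

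Each new class of deviations needs its own perturbation analysis. No bound in terms of $|\Phi|$ is possible, because mixtures of just two deviations can have arbitrarily sensitive fixed points. This could be a defect of the template, or it could be an obstacle for every algorithm. We therefore ask:

> *How much $\Phi$-regret does stability cost when nothing is assumed about the fixed points?*

### 1.1 Contributions

Our main result answers this question up to a constant factor. Norms and stability are defined in Section 2.

**Theorem 1.1.** *Let $1\le d\le T$ be integers, let $\kappa\in(0,1]$, and put*
$$V=\sqrt{dT}+\frac d\kappa\log\Big(1+\frac{\kappa T}{d}\Big).$$

*(i) There are a sequence-form polytope with $O(d/\kappa^3)$ sequences and a set $\Phi$ of $2^d$ linear deviations, both depending on $d,\kappa,T$, on which every $\kappa$-stable learner has $\Phi$-regret $\Omega(V)$ for some sequence of utilities.*

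*(ii) For every compact convex set and every set $\Phi$ of at most $2^d$ linear deviations, some $\kappa$-stable learner has $\Phi$-regret $O(V)$ for every sequence of utilities.*

Without stability, external regret against $2^d$ strategies and $\Phi$-regret against $2^d$ deviations have the same worst-case rate, $\sqrt{dT}$. With stability, multiplicative weights has external regret $O(\sqrt{dT}+d/\kappa)$. Theorem 1.1 shows that stability separates the two problems, by exactly one logarithm.

The same logarithm governs the stable-predictive template.

**Theorem 1.2.** *Let $d\ge1$ be an integer and let $\kappa\in(0,1]$.*

*(i) Suppose that $\kappa$ and $\beta>0$ are below an absolute constant. There are a sequence-form polytope with $O(d/\kappa^3)$ sequences and a set of $2^d$ linear deviations such that any $\kappa$-stable learner guaranteeing $\mathrm{Reg}^T\le\alpha+\beta T$ for all $T$ has*
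$$\alpha=\Omega\Big(\frac d\kappa\log\frac1{\max\{\kappa,\beta\}}\Big).$$

*(ii) For every compact convex set and every set of at most $2^d$ linear deviations, some $\kappa$-stable learner guarantees, for all $T$,*
$$\mathrm{Reg}^T=O\Big(\log\frac2\kappa\Big)\cdot\Big(\frac d\kappa+\kappa\sum_{t=1}^T\|\ell^{(t)}-\ell^{(t-1)}\|_*^2+\kappa^3T\Big).$$

Part (ii) has the form of the guarantee of Anagnostides et al., with $\kappa^3T$ in place of their term for the learner's own movement. It implies a bound $\alpha+\beta T$ with $\beta=O(\kappa\log(2/\kappa))$, so part (i) shows that its first term is optimal for small $\kappa$. Thus their hypothesis on fixed points can be dropped at the cost of a logarithm, and in general no smaller cost is possible.

The lower bound rests on a pair of deviations whose approximate fixed points are sensitive at every scale (Lemma 3.1). A learner that reacts quickly must leave the fixed points, and the adversary charges it for doing so. Payoff pulses that decay like $1/t$ then give the learner too little time to profit at any scale.

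The upper bound plays a long composition of random deviations. Logarithmically many regret minimizers control geometrically growing parts of the composition. A minimizer that controls many positions has a large effect on the strategy, but it receives utilities of proportionally small variance (Lemma 4.2).

The hard deviations are not trigger deviations. For trigger and coarse trigger deviations, we determine the worst-case tradeoff only up to the logarithm. Section 5 gives that result, along with accelerated dynamics whose regret depends only logarithmically on the numbers of sequences and pure strategies.

### 1.2 Further Related Work

The reduction from $\Phi$-regret to fixed points is due to Gordon et al. [2008]; see also Hazan and Kale [2007]. Acceleration through stability goes back to Rakhlin and Sridharan [2013] and Syrgkanis et al. [2015]. Chen and Peng [2020] extended it to swap regret. Later work obtained $O(\log T)$ regret in extensive-form self-play, for trigger deviations [Anagnostides et al. 2023] and for all linear deviations [Pollatos and Marchesi 2026]. Both results bound the sensitivity of fixed points and depend polynomially on the size of the game.

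The closest technique to our upper bound is the *reset* of Pollatos and Marchesi [2026], which gives $\widetilde O(T^{1/3})$ self-play regret on general polytopes. They mix a constant map of weight $\delta$ into the deviation and view the fixed point as a random composition. Additivity of relative entropy then gives sensitivity of order $\delta^{-1/2}$, at a cost of $\delta T$ in regret. Balancing these two effects in our problem gives a factor $(\kappa T/d)^{1/3}$ where Theorem 1.1 has a logarithm. Lemma 4.3 uses their random-composition idea. We end the composition with an average of iterates, as in Zhang et al. [2024].

Dagan et al. [2024] and Peng and Rubinstein [2024] also combine several external regret minimizers. Their scales are periods of time, whereas ours are depths within a single round. For external regret with limited switching, Altschuler and Talwar [2018] give tight bounds. Lemma 3.5 is an elementary bound of that kind.

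## 2 Preliminaries

**Conventions.** Asymptotic notation hides only absolute constants, which we have not optimized. Logarithms are natural unless a base is shown. We write $\Delta(\Phi)$ for the distributions on $\Phi$, and $\mathrm{sd}_\lambda(v)$ for the standard deviation of $v\in\mathbb R^\Phi$ under $\lambda\in\Delta(\Phi)$.

### 2.1 Extensive-Form Games

A player with perfect recall has a set $\Sigma$ of sequences. It consists of the empty sequence and the pairs $(j,a)$ of an information set and an action. The *sequence-form polytope* is
$$\mathcal Q=\Big\{x\in\mathbb R^\Sigma_{\ge0}:\ x[\varnothing]=1,\ \ \textstyle\sum_a x[(j,a)]=x[\sigma_j]\ \text{ for all }j\Big\},$$
where $\sigma_j$ is the parent sequence of $j$. Its vertices form the set $\Pi$ of pure strategies. If every parent sequence is empty, $\mathcal Q$ is a product of simplices.

A *trigger deviation* is specified by a sequence $(j,a)$ and a pure continuation $\hat\pi$ rooted at $j$. It substitutes $\hat\pi$ from $j$ onward in every pure strategy that plays $(j,a)$, and it fixes the other pure strategies. A *coarse trigger deviation* makes the substitution whenever $j$ is reached. Each class has at most $|\Sigma||\Pi|$ members, and each member is a matrix that depends affinely on $\hat\pi$.

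If every player's trigger regret is at most $\epsilon T$, the time average of the product distributions of play is an $\epsilon$-EFCE. The same holds for coarse trigger regret and EFCCE [Farina et al. 2022a; Anagnostides et al. 2022].

### 2.2 Stable Phi-Regret Minimization

Let $\mathcal X$ be a compact convex set, and let $\Phi$ be a finite set of linear maps from $\mathcal X$ to itself. Arbitrary maps of a finite action set are included by taking $\mathcal X$ to be its simplex. Define
$$\|\ell\|_*=\max_{x\in\mathcal X}|\langle\ell,x\rangle|,\qquad \|x-x'\|=\sup_{\|\ell\|_*\le1}\langle\ell,x-x'\rangle .$$
On a simplex these are the $\ell_\infty$ and $\ell_1$ norms.

In round $t$ the learner outputs $x^{(t)}\in\mathcal X$ and then observes a utility $\ell^{(t)}$ with $\|\ell^{(t)}\|_*\le1$. We set $\ell^{(0)}=0$. The $\Phi$-regret is
$$\mathrm{Reg}^T=\max_{\phi\in\Phi}\sum_{t=1}^T\langle\ell^{(t)},\phi(x^{(t)})-x^{(t)}\rangle .$$
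The learner is *$\kappa$-stable* if $\|x^{(t+1)}-x^{(t)}\|\le\kappa$ always holds.

It suffices to prove lower bounds for deterministic learners. Indeed, the mean strategy of a randomized $\kappa$-stable learner defines a deterministic $\kappa$-stable learner. On any fixed sequence, its regret is at most the expected regret of the original.

*Multiplicative weights* (MWU) and its optimistic variant (OMWU) start from the uniform distribution on $\Phi$. Given utilities $v^{(t)}\in\mathbb R^\Phi$, with $v^{(0)}=0$, their respective updates are
$$\lambda^{(t+1)}\propto\lambda^{(t)}e^{\eta v^{(t)}}\qquad\text{and}\qquad\lambda^{(t+1)}\propto\lambda^{(t)}e^{\eta(2v^{(t)}-v^{(t-1)})}.$$

**Fact 2.1.** *Let $|\Phi|\le2^d$, $\|v^{(t)}\|_\infty\le2$ and $\eta\le1/4$. The external regret of MWU is at most $d/\eta+\eta\sum_t\mathrm{sd}_{\lambda^{(t)}}(v^{(t)})^2$. That of OMWU is at most $d/\eta+\eta\sum_t\|v^{(t)}-v^{(t-1)}\|_\infty^2$.*

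The first bound is the usual potential argument applied to centered utilities, using $e^s\le1+s+s^2$ for $s\le1$. The second is from Syrgkanis et al. [2015].

We also use the Hellinger distance $h(\lambda,\lambda')=\|\sqrt\lambda-\sqrt{\lambda'}\|_2$. Its square is jointly convex and is subadditive over product distributions, and $\|\lambda-\lambda'\|_1\le2h(\lambda,\lambda')$. Finally, a variance is the least mean squared distance to a constant. Hence, for distributions $\mu,\lambda$ and $q\ge0$,
$$\mu\ge q\lambda\ \text{ pointwise}\quad\Longrightarrow\quad\mathrm{sd}_\mu(v)\ge\sqrt q\ \mathrm{sd}_\lambda(v).\tag{1}$$

## 3 A Lower Bound for Stable Learners

We first build a gadget with two deviations, and then take $d$ copies of it. The proofs for this section are in Appendix A.1.

The polytopes here are products of simplices. Let $\mathrm{dist}(x,x')$ be the largest $\ell_1$ distance between $x$ and $x'$ at a single information set. It is at most both $\|x-x'\|$ and $\|x-x'\|_1$. We only assume stability with respect to $\mathrm{dist}$, and our utilities also satisfy $\|\ell\|_\infty\le1$. The lower bounds therefore also hold under the $\ell_1/\ell_\infty$ normalization of Anagnostides et al. [2022].

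### 3.1 Constructing the Deviations

Fix a power of two $K$. The gadget has the following information sets, all with empty parent sequence.

- One *pointer*, with actions $+1$ and $-1$.
- One *dial* for each scale $k\in\{1,2,4,\dots,K\}$ and each center $c\in\{-1,-1+\frac1k,\dots,1\}$. Its actions are the integers modulo $8k^2$.

There are $O(K^3)$ sequences in total.

For $b\in\{-1,+1\}$, the deviation $\phi_b$ applies a stochastic matrix at each information set. It sets the pointer to $b$. At the dial $(k,c)$, it resets the action to $0$ with probability $1/(2k^2)$, and otherwise adds the integer $k(b-c)$ to it. For $y\in[-1,1]$, put
$$\phi_y=\tfrac{1+y}2\,\phi_{+1}+\tfrac{1-y}2\,\phi_{-1}.$$

Let $y(x)\in[-1,1]$ be the mean of the pointer under $x$. The *residual* of $x$ is
$$\rho(x)=\mathrm{dist}\big(\phi_{y(x)}(x),\,x\big).$$

### 3.2 Sensitivity of the Approximate Fixed Points

Under $\phi_y$, the dial $(k,c)$ takes about $k^2$ steps between resets. That is enough to detect a change of order $1/k$ in $y$ near $c$. Since there is a dial for every scale and center, we obtain the following inequality.

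**Lemma 3.1.** *If $\mathrm{dist}(x,x')\le\Delta\le1/20$, then*
$$|y(x)-y(x')|\le200\Big(\sqrt{(\rho(x)+\rho(x'))\,\Delta}+\frac\Delta K\Big).$$

A learner need not play fixed points. However, the adversary can turn any residual into regret against both deviations at once. At the same time, it can apply an arbitrary *push* $g$ to the pointer.

**Lemma 3.2.** *For every $x$ and every $g\in[-1,1]$, there is a utility $\ell$ with $\|\ell\|_*\le1$ and $\|\ell\|_\infty\le1$ such that*
$$3\,\langle\ell,\phi_b(x)-x\rangle=\rho(x)+g\,(b-y(x))\qquad\text{for both }b\in\{-1,+1\}.$$

Write $\rho_t=\rho(x^{(t)})$ and $y_t=y(x^{(t)})$. Against a deterministic learner, a sequence of pushes $g_t$ determines a sequence of utilities through Lemma 3.2, and
$$3\,\mathrm{Reg}^T=\Big|\sum_tg_t\Big|+\sum_t(\rho_t-g_ty_t).\tag{2}$$

### 3.3 Completing the Proof

Let $H=\lfloor1/(20\kappa)\rfloor$, and suppose that $2^{13}\le K\le H$. Put
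$$a=\lceil H/K\rceil,\qquad\Lambda=\sum_{\tau=a}^H\frac1\tau\ \ge\ \log\frac K2 .$$

An *epoch* consists of $2H$ rounds, numbered from $1$. The adversary draws $s\in\{1,\dots,2H\}$ and $\xi\in\{-1,+1\}$ uniformly and independently. If $s\le H$, it sends the pulse
$$g_{s+\tau}=\xi\,\frac a\tau\qquad(a\le\tau\le H).$$
All other pushes are zero.

A pulse has total size $a\Lambda$. The next lemma shows that the learner's profit from it, after paying for residuals, is only $O(\kappa(a\Lambda)^2/\Lambda)$. In effect, the learner's speed is divided by $\Lambda$.

**Lemma 3.3.** *For a deterministic $\kappa$-stable learner and any history before the epoch,*
$$\mathbb E\sum_{t=1}^{2H}(g_ty_t-\rho_t)\le510\,\frac{a^2\Lambda}H.$$

Over $m$ independent epochs, the first term of (2) is of order $a\Lambda\sqrt m$, while the learner recovers $O(ma^2\Lambda/H)$. We choose $\sqrt m$ to be a small multiple of $H/a$, which leaves regret of order $H\Lambda$.

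Now let $\mathcal Q_{d,K}$ be the product of $d$ gadgets. Let $\Phi_{d,K}$ consist of the $2^d$ maps that apply either $\phi_{+1}$ or $\phi_{-1}$ in each gadget.

**Proposition 3.4.** *If $2^{13}\le K\le H$ and $T\ge2^{-25}dHK^2$, then every $\kappa$-stable learner on $\mathcal Q_{d,K}$ has $\Phi_{d,K}$-regret at least $2^{-18}dH\log K$ for some sequence of utilities.*

The remaining parameter ranges are covered by a bound that uses only the pointers.

**Lemma 3.5.** *Suppose that a decision problem contains $d\le T$ pointers that every strategy reaches. Suppose also that, for each vector of signs, some deviation in $\Phi$ sets the pointers to those signs. Then every $\kappa$-stable learner has worst-case $\Phi$-regret $\Omega(\sqrt{dT}+\min\{T,d/\kappa\})$.*

Theorems 1.1(i) and 1.2(i) follow by choosing $K$; see Appendix A.1.

## 4 Stable Phi-Regret Minimization without Stable Fixed Points

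We now match the lower bound for arbitrary $\mathcal X$ and finite $\Phi$. The proofs for this section are in Appendix A.2.

### 4.1 Constructing the Regret Minimizer

For $p\in\Delta(\Phi)$, let $M_p=\sum_\phi p[\phi]\,\phi$. Fix an integer $J\ge1$ and put $N=2^J-1$.

We distribute the positions $k=0,\dots,N$ among layers $j=0,\dots,J$. For $j<J$ and $2^j-1\le k\le2^{j+1}-1$, set
$$\psi_j(k)=\cos\theta,\qquad\psi_{j+1}(k)=\sin\theta,\qquad\text{where }\ \theta=\frac\pi2\cdot\frac{k-2^j+1}{2^j}.$$
All other layers have value zero at $k$. The following properties are immediate.

- **(P1)** $\sum_j\psi_j(k)^2=1$ for every $k$, and $\psi_0(0)=\psi_J(N)=1$.
- **(P2)** Each $\psi_j$ is unimodal, takes values in $[0,1]$, and is nonzero at no more than $2^{j+1}$ positions.
- **(P3)** $\sum_{k=1}^N(\psi_j(k)-\psi_j(k-1))^2\le\frac{3\pi^2}4\,2^{-j}\le8\cdot2^{-j}$.
- **(P4)** For each $k\ge1$, at most two layers have $\psi_j(k)\ne\psi_j(k-1)$.

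**Algorithm 1.** The inputs are a point $x_0\in\mathcal X$ and external regret minimizers $\mathcal R_0,\dots,\mathcal R_J$ on $\Delta(\Phi)$.

*NextStrategy.*

1. Obtain $\lambda_j$ from each $\mathcal R_j$, and set $p_k=\sum_j\psi_j(k)^2\lambda_j$ for $0\le k\le N$.
2. Set $z=\frac1N\sum_{r=0}^{N-1}M_{\lambda_J}^{\,r}x_0$.
3. Return $x=M_{p_1}M_{p_2}\cdots M_{p_N}z$.

*ObserveUtility$(\ell)$.*

1. Set $w_0[\phi]=\langle\ell,\phi(x)\rangle$.
2. For $1\le k\le N$ and $\tau\in[0,1]$, set $\mu_k^\tau=(1-\tau)p_k+\tau p_{k-1}$ and
$$w_k^\tau[\phi]=\big\langle\ell,\ M_{\mu_1^\tau}\cdots M_{\mu_{k-1}^\tau}\,\phi\,M_{\mu_{k+1}^\tau}\cdots M_{\mu_N^\tau}z\big\rangle .$$
3. Give each $\mathcal R_j$ the utility
$$v_j=\psi_j(0)^2w_0+\sum_{k=1}^N\big(\psi_j(k)^2-\psi_j(k-1)^2\big)\int_0^1w_k^\tau\,d\tau .\tag{3}$$

By (P2), the absolute values of the coefficients in (3) sum to at most $2$. Hence $\|v_j\|_\infty\le2\|\ell\|_*$.

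The strategy $x$ may be far from a fixed point. Applying $M_{p_0}$ to it shifts the composition by one position, and (3) charges the effect of this shift to the layers. The accounting is exact up to an error from the last position.

**Lemma 4.1.** *In every round and for every $\phi\in\Phi$,*
$$\Big|\langle\ell,\phi(x)-x\rangle-\sum_{j=0}^J\big(v_j[\phi]-\langle v_j,\lambda_j\rangle\big)\Big|\le\frac2N .$$
*Consequently, $\mathrm{Reg}^T$ is at most $2T/N$ plus the sum of the external regrets of $\mathcal R_0,\dots,\mathcal R_J$.*

### 4.2 Stability of the Strategies

Layer $j$ controls about $2^j$ positions. A bounded function cannot have a large first-order dependence on each of many independent inputs, so this layer receives a nearly constant utility vector.

**Lemma 4.2.** *In every round, $\big(\sum_{j=0}^J2^j\,\mathrm{sd}_{\lambda_j}(v_j)^2\big)^{1/2}\le14$.*

The same weights $2^j$ control the effect of the layers on the strategy.

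**Lemma 4.3.** *Let the tuples $(\lambda_j)$ and $(\lambda'_j)$ produce strategies $x$ and $x'$. Let $v_j$ and $v'_j$ be the utilities they produce from the same $\ell$, where $\|\ell\|_*\le1$. Put $D=\big(\sum_j2^jh(\lambda_j,\lambda_j')^2\big)^{1/2}$. Then $\|x-x'\|\le4D$ and $\|v_j-v'_j\|_\infty\le8D$ for all $j$.*

In Hellinger distance, a step of multiplicative weights moves by at most the learning rate times a standard deviation. The two lemmas therefore combine with no loss in $J$.

**Proposition 4.4.** *Suppose that every $\mathcal R_j$ is MWU or OMWU, with learning rate at most $\kappa/224$. Then Algorithm 1 is $\kappa$-stable, and for all $j$ and $t\ge1$,*
$$\|v_j^{(t)}-v_j^{(t-1)}\|_\infty\le2\|\ell^{(t)}-\ell^{(t-1)}\|_*+2\kappa .$$

### 4.3 Completing the Proof

For Theorem 1.2(ii), take $J=\lceil\log_2(1+\kappa^{-3})\rceil$ and use OMWU with rate $\kappa/224$ in every layer. Fact 2.1, Lemma 4.1 and Proposition 4.4 give
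$$\mathrm{Reg}^T\le(J+1)\Big(\frac{224\,d}\kappa+\frac\kappa{28}\sum_{t=1}^T\big(\|\ell^{(t)}-\ell^{(t-1)}\|_*^2+\kappa^2\big)\Big)+2\kappa^3T,$$
which is the claimed bound.

For Theorem 1.1(ii), first suppose that $\kappa T<d$. Then a constant strategy has regret at most $2T=O(V)$.

Otherwise, take $J=\lceil\log_2(1+\kappa T/d)\rceil$, so that $2T/N\le2d/\kappa$. In layer $j$, use MWU with rate
$$\eta_j=\min\big\{\kappa/224,\ 2^j\sqrt{d/T}\big\}.$$
Then $\sum_jd/\eta_j\le224(J+1)d/\kappa+2\sqrt{dT}$. By Lemma 4.2, $\sum_j\eta_j\,\mathrm{sd}_{\lambda_j}(v_j)^2\le196\sqrt{d/T}$ in every round. Fact 2.1 and Lemma 4.1 give $\mathrm{Reg}^T=O(V)$, and Proposition 4.4 gives stability. ∎

## 5 Consequences for EFCE and EFCCE

The classes of trigger and coarse trigger deviations can be exponentially large. Algorithm 1 need not enumerate them, because its utilities are linear in the matrix $\phi$. The proofs for this section are in Appendix A.3.

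**Corollary 5.1.** *Consider an $n$-player extensive-form game with perfect recall and payoffs in $[-1,1]$. Suppose that $|\Sigma||\Pi|\le2^d$ for every player, and let $T\ge d$. There are uncoupled dynamics under which every player's trigger regret is*
$$O\big(\sqrt n\,d^{3/4}\,T^{1/4}\log(2nT)\big).$$
*Given its utility vector, a player's update takes a number of real arithmetic operations and elementary function evaluations that is polynomial in $|\Sigma|$, $n$ and $T$. The same holds for coarse trigger regret.*

Up to a logarithm, this is the rate in $T$ of Anagnostides et al. [2022]. Their polynomial factors in the numbers of actions, sequences and leaves are replaced by $d^{3/4}$. For a fixed game and large $T$, the $O(\log T)$ bounds cited in Section 1.2 are better.

There is little room left in the tradeoff between stability and trigger regret.

**Corollary 5.2.** *Let $3\le d\le T$ and $\kappa\in(0,1]$. In the worst case over trees with at most $2^d$ trigger deviations, the minimax trigger regret of a $\kappa$-stable learner is $\Omega(\sqrt{dT}+\min\{T,d/\kappa\})$ and $O(V)$. The same holds for coarse trigger deviations.*

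## 6 Conclusions

We determined the worst-case cost of stability for finite sets of linear deviations, up to a constant factor. Sensitive fixed points are an obstacle for every learner, but they cost at most a logarithm.

Three questions remain open. First, we do not know whether the logarithm is needed for trigger deviations. Second, our lower bound limits movement in every round, and it does not cover a budget on total movement. Third, Algorithm 1 uses compositions of length polynomial in $1/\kappa$ or in $T$, and a much cheaper implementation would be needed in practice.

## A Omitted Proofs

### A.1 Proofs from Section 3

**Proof of Lemma 3.1.** Write $y=y(x)$, $y'=y(x')$ and $r=\rho(x)+\rho(x')$. If $\Delta\le r$, then $|y-y'|\le\Delta\le\sqrt{r\Delta}$ and we are done.

Otherwise, let $k$ be the largest power of two with $k\le K$ and $k^2r\le\Delta$. Then
$$kr\le\sqrt{r\Delta},\qquad\frac1k\le\frac1K+2\sqrt{\frac r\Delta}.\tag{4}$$
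Choose a center $c$ with $|y-c|\le1/(2k)$. Put $\gamma=1/(2k^2)$ and $\omega=\pi/(4k)$. Note that $r\le\Delta/k^2\le\gamma/10$.

Let $A$ be the action at the dial $(k,c)$. Let $\zeta$ and $\zeta'$ be the expectations of $\exp(2\pi\mathrm iA/(8k^2))$ under $x$ and $x'$. Then $|\zeta-\zeta'|\le\Delta$.

Applying $\phi_y$ to $x$ changes $\zeta$ to $\gamma+(1-\gamma)\chi(y)\zeta$, where
$$\chi(y)=\mathbb E\,e^{\mathrm i\omega(B-c)}=e^{-\mathrm i\omega c}(\cos\omega+\mathrm iy\sin\omega)$$
and $B$ is a random sign with mean $y$. Put $G(y)=1-(1-\gamma)\chi(y)$. The definition of the residual gives
$$|\gamma-G(y)\zeta|\le\rho(x),\qquad|\gamma-G(y')\zeta'|\le\rho(x').\tag{5}$$

Since $|e^{\mathrm i\theta}-1-\mathrm i\theta|\le\theta^2/2$ and $|B-c|\le2$,
$$|G(y)|\le\gamma+|1-\chi(y)|\le\gamma+\frac\omega{2k}+2\omega^2\le5\gamma .$$
By (5), $|\zeta|\ge0.9\gamma/(5\gamma)=0.18$. Hence $|\zeta'|\ge0.18-\Delta\ge1/8$. Moreover,
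$$|G(y)-G(y')|=(1-\gamma)\,|y-y'|\sin\omega\ge\frac{|y-y'|}{4k}.$$

Now use the identity
$$(G(y)-G(y'))\,\zeta'=\big(G(y)\zeta-G(y')\zeta'\big)-G(y)(\zeta-\zeta').$$
With (5), it gives $|y-y'|/(32k)\le r+5\gamma\Delta$. By (4),
$$|y-y'|\le32kr+\frac{80\Delta}k\le192\sqrt{r\Delta}+\frac{80\Delta}K.\qquad∎$$

**Proof of Lemma 3.2.** Write $y=y(x)$. Choose an information set attaining the maximum in the definition of $\rho(x)$. Let $u$ be the sign vector of $\phi_y(x)-x$ there, and zero elsewhere. Then $\langle u,\phi_y(x)-x\rangle=\rho(x)$ and $\|u\|_*\le1$.

Put $q=\frac12\langle u,\phi_{+1}(x)-\phi_{-1}(x)\rangle\in[-1,1]$. Because $\phi_y$ is affine in $y$,
$$\langle u,\phi_b(x)-x\rangle=\rho(x)+q\,(b-y).$$
Let $e$ have entries $\pm1$ on the two pointer actions and zero elsewhere, so that $\langle e,\cdot\rangle=y(\cdot)$. Then $\langle e,\phi_b(x)-x\rangle=b-y$. The utility $\ell=\frac13\big(u+(g-q)e\big)$ has all the stated properties. ∎

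**Proof of Lemma 3.3.** Let $x_t^\circ$ be the strategy that the learner would play in round $t$ if every push in the epoch were zero. This strategy does not depend on $(s,\xi)$, and $x^{(t)}=x_t^\circ$ for $t\le s$.

For $t\le H$ we have $\Pr[s=t]=1/(2H)$ and $\Pr[s\ge t]\ge1/2$. Therefore
$$\mathbb E\big[\mathbf 1\{s\le H\}\,H\rho_s\big]=\frac12\sum_{t=1}^H\rho(x_t^\circ)\le\mathbb E\sum_{t\le s}\rho_t.\tag{6}$$

The sign $\xi$ is independent of $(s,y_s)$, so
$$\mathbb E\sum_tg_ty_t=\mathbb E\Big[\mathbf 1\{s\le H\}\sum_{\tau=a}^H\xi\,\frac a\tau\,(y_{s+\tau}-y_s)\Big].$$
By stability, Lemma 3.1 applies to $x^{(s)}$ and $x^{(s+\tau)}$ with $\Delta=\kappa\tau\le1/20$. Together with the AM–GM inequality, it gives
$$\frac a\tau\,|y_{s+\tau}-y_s|\le\rho_s+\rho_{s+\tau}+\frac{10^4a^2\kappa}\tau+\frac{200\,a\kappa}K .$$

Sum over $\tau$ and take expectations. By (6), the terms $\rho_s$ contribute at most $\mathbb E\sum_{t\le s}\rho_t$. The terms $\rho_{s+\tau}$ contribute at most $\mathbb E\sum_{t>s}\rho_t$. Since $\kappa\le1/(20H)$, $1/K\le a/H$ and $\Lambda\ge1$, the remaining terms contribute at most
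$$\frac{500\,a^2\Lambda}H+\frac{10\,a}K\le510\,\frac{a^2\Lambda}H.\qquad∎$$

**Proof of Proposition 3.4.** Consider one gadget. Run $m=(K/2^{13})^2$ independent epochs, which takes $2Hm=2^{-25}HK^2$ rounds.

The total push is $a\Lambda S$. Here $S$ is a sum of $m$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1/2$. Thus $\mathbb ES^2=m/2$ and $\mathbb ES^4\le3m^2/4$. Hölder's inequality gives
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\sqrt m}3 .$$
By (2) and Lemma 3.3, the regret in this gadget satisfies
$$3\,\mathbb E\,\mathrm{Reg}\ge a\Lambda\sqrt m\,\Big(\frac13-510\,\frac{a\sqrt m}H\Big).$$

Since $H/K\le a\le2H/K$, we have $2^{-13}\le a\sqrt m/H\le2^{-12}$. The expression in parentheses is therefore at least $1/6$. Also, $\Lambda\ge\log(K/2)\ge\frac{12}{13}\log K$. Hence
$$\mathbb E\,\mathrm{Reg}\ge\frac{H\Lambda}{18\cdot2^{13}}\ge2^{-18}H\log K.$$

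This argument holds after any history. Apply it to the $d$ gadgets in turn, with utilities supported on the current gadget, and use zero utilities afterward. A deviation chooses its sign separately in each gadget, so the regrets add. Some realization of the pushes attains at least the expected total, and it defines a fixed sequence of utilities. ∎

**Proof of Lemma 3.5.** Treat the pointers in turn, using utilities $x\mapsto\pm y(x)$ on the current pointer. Unused rounds have zero utility.

First, give each pointer $m=\lfloor T/d\rfloor$ independent random signs. The learner earns zero in expectation. By the moment inequality above, the better fixed sign earns at least $\sqrt{m/3}$ in expectation. This gives regret $\Omega(\sqrt{dT})$.

Second, give each pointer one random sign, repeated for $m=\min\{\lfloor T/d\rfloor,\lceil1/\kappa\rceil\}$ rounds. The learner's first strategy in these rounds is independent of the sign. By stability, it earns at most $\sum_{\tau<m}\kappa\tau\le m/2$ in expectation, while the correct sign earns $m$. This gives regret $\Omega(\min\{T,d/\kappa\})$. The larger of the two bounds is at least half their sum. ∎

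**Proof of Theorem 1.1(i).** Put $r=\kappa T/d$ and $\bar r=\min\{r,1/\kappa\}$. We first obtain regret $\Omega\big((d/\kappa)\log(1+\bar r)\big)$.

Suppose that $\min\{H,\sqrt r\}\ge2^{13}$, and let $K$ be the largest power of two not exceeding this minimum. Then $dHK^2\le T$, $H\ge1/(40\kappa)$ and $K\ge\sqrt{\bar r}/80$. In particular, $1+\bar r\le K^3$. Proposition 3.4 gives the desired bound.

Otherwise, $\bar r$ is at most an absolute constant, so $\log(1+\bar r)=O(\min\{r,1\})$. Take $K=1$ and apply Lemma 3.5.

In both cases, $\mathcal Q_{d,K}$ has $O(d/\kappa^3)$ sequences, and Lemma 3.5 also gives regret $\Omega(\sqrt{dT})$ on it. This completes the proof when $r\le1/\kappa$.

When $r>1/\kappa$, we have $1+r\le(1+\bar r)\,r\kappa$ and $\log(r\kappa)\le\sqrt{r\kappa}$. Therefore
$$\frac d\kappa\log(1+r)\le\frac d\kappa\log(1+\bar r)+\sqrt{dT},$$
and the same two bounds suffice. ∎

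**Proof of Theorem 1.2(i).** Let $K$ be the largest power of two not exceeding $\min\{H,\beta^{-1/2}\}$. For small enough $\kappa$ and $\beta$, we have $K\ge2^{13}$, $H\ge1/(40\kappa)$ and $\log K=\Omega(\log(1/\max\{\kappa,\beta\}))$. Apply Proposition 3.4 with $T=2^{-25}dHK^2$. It gives
$$\alpha\ge dH\big(2^{-18}\log K-2^{-25}\beta K^2\big)\ge2^{-19}dH\log K.\qquad∎$$

### A.2 Proofs from Section 4

**Proof of Lemma 4.1.** By (P1), $\sum_jv_j=w_0$. Thus $\sum_jv_j[\phi]=\langle\ell,\phi(x)\rangle$.

Let $W(\tau)=\langle\ell,M_{\mu_1^\tau}\cdots M_{\mu_N^\tau}z\rangle$. Then $W(0)=\langle\ell,x\rangle$, and the product rule gives $W'(\tau)=\sum_k\langle w_k^\tau,p_{k-1}-p_k\rangle$. By (3),
$$\sum_j\langle v_j,\lambda_j\rangle=\langle w_0,p_0\rangle+\int_0^1\sum_{k=1}^N\langle w_k^\tau,p_k-p_{k-1}\rangle\,d\tau=\langle\ell,x\rangle+\langle\ell,M_{p_0}x\rangle-W(1).$$

Put $P=M_{p_0}\cdots M_{p_{N-1}}$, which maps $\mathcal X$ into itself. Since $p_N=\lambda_J$, the sum defining $z$ telescopes:
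$$\langle\ell,M_{p_0}x\rangle-W(1)=\langle\ell,P(M_{\lambda_J}z-z)\rangle=\frac1N\big\langle\ell,\ PM_{\lambda_J}^Nx_0-Px_0\big\rangle .$$
The absolute value of this quantity is at most $2/N$. ∎

**Proof of Lemma 4.2.** Fix $\tau\in(0,1)$. Draw $\varphi_k\sim\mu_k^\tau$ independently for $k=1,\dots,N$, and let
$$F=\langle\ell,\varphi_1\cdots\varphi_Nz\rangle\in[-1,1].$$
By linearity, $\mathbb E[F\mid\varphi_k]=w_k^\tau[\varphi_k]$. The variables $\mathbb E[F\mid\varphi_k]-\mathbb EF$ are the projections of $F-\mathbb EF$ onto mutually orthogonal subspaces. Writing $\sigma_k(\tau)=\mathrm{sd}_{\mu_k^\tau}(w_k^\tau)$, Bessel's inequality gives
$$\sum_{k=1}^N\sigma_k(\tau)^2\le\mathrm{Var}\,F\le1.\tag{7}$$

Fix $j$ and $k$, and abbreviate $A=\psi_j(k)$ and $B=\psi_j(k-1)$. Then $\mu_k^\tau\ge q\lambda_j$ with $q=(1-\tau)A^2+\tau B^2$. The Cauchy–Schwarz inequality gives $A+B\le\sqrt{q/(\tau(1-\tau))}$. By (1),
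$$|A^2-B^2|\ \mathrm{sd}_{\lambda_j}(w_k^\tau)\le\frac{|A-B|\,\sigma_k(\tau)}{\sqrt{\tau(1-\tau)}}.$$

Standard deviation is a seminorm, and $\mathrm{sd}_{\lambda_0}(w_0)\le1$. Hence (3) implies
$$\mathrm{sd}_{\lambda_j}(v_j)\le\mathbf 1\{j=0\}+\int_0^1\frac{S_j(\tau)}{\sqrt{\tau(1-\tau)}}\,d\tau,\qquad S_j(\tau)=\sum_{k=1}^N|\psi_j(k)-\psi_j(k-1)|\,\sigma_k(\tau).$$
By Cauchy–Schwarz, (P3), (P4) and (7),
$$\sum_j2^jS_j(\tau)^2\le8\sum_j\ \sum_{k:\,\psi_j(k)\ne\psi_j(k-1)}\sigma_k(\tau)^2\le16 .$$
Finally, $\int_0^1(\tau(1-\tau))^{-1/2}\,d\tau=\pi$. Minkowski's inequality bounds the quantity in the lemma by $1+4\pi<14$. ∎

**Proof of Lemma 4.3.** Fix $\tau$. Let $\nu$ be the product of $\mu_1^\tau,\dots,\mu_N^\tau$ and $N-1$ further copies of $\lambda_J$. Define $\nu'$ in the same way from $(\lambda_j')$. Subadditivity and joint convexity of $h^2$, together with (P2), give
$$h(\nu,\nu')^2\le\sum_{k=0}^N\sum_j\psi_j(k)^2\,h(\lambda_j,\lambda'_j)^2+N\,h(\lambda_J,\lambda'_J)^2\le3D^2 .$$
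Hence $\|\nu-\nu'\|_1\le2\sqrt3\,D\le4D$.

The point $z$ is the expected average of the successive iterates of $x_0$ under the last $N-1$ random maps. So each $w_k^\tau[\phi]$ is the expectation under $\nu$ of a $[-1,1]$-valued function that does not depend on $(\lambda_j)$. Taking $\tau=0$, the same is true of $w_0[\phi]$ and $\langle\ell,x\rangle$.

Each of these quantities therefore changes by at most $4D$. Taking the supremum over $\ell$ proves the first claim. The second follows because the coefficients in (3) have total absolute value at most $2$. ∎

**Proof of Proposition 4.4.** Let $\eta=\kappa/224$. Every update has the form $\lambda'\propto\lambda e^f$ with $\|f\|_\infty\le6\eta\le1/2$.

For $s\in[0,1]$, let $\lambda(s)\propto\lambda e^{sf}$. Then $\lambda(s)\le e\lambda$ pointwise. Differentiating and using (1),
$$\Big\|\frac d{ds}\sqrt{\lambda(s)}\Big\|_2=\frac12\,\mathrm{sd}_{\lambda(s)}(f)\le\mathrm{sd}_\lambda(f).$$
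Thus $h(\lambda,\lambda')\le\mathrm{sd}_\lambda(f)$. By (1) again, $\mathrm{sd}_{\lambda'}(v)\le2\,\mathrm{sd}_\lambda(v)$ for every $v$.

For either update rule, it follows that
$$h\big(\lambda_j^{(t)},\lambda_j^{(t+1)}\big)\le2\eta\Big(\mathrm{sd}_{\lambda_j^{(t)}}\big(v_j^{(t)}\big)+\mathrm{sd}_{\lambda_j^{(t-1)}}\big(v_j^{(t-1)}\big)\Big),$$
where the last term is zero for $t=1$. By Lemma 4.2, consecutive tuples satisfy $D\le56\eta=\kappa/4$. Lemma 4.3 now gives $\kappa$-stability.

For the second claim, change the tuple first and the utility second. The first change moves $v_j$ by at most $8D\le2\kappa$. The second moves it by at most $2\|\ell^{(t)}-\ell^{(t-1)}\|_*$, since $v_j$ is linear in $\ell$. For $t=1$, the claim follows from $\|v_j^{(1)}\|_\infty\le2\|\ell^{(1)}\|_*$. ∎

### A.3 Proofs from Section 5

**Proof of Corollary 5.1.** Every player runs the learner of Theorem 1.2(ii) with $\kappa=(d/(n^2T))^{1/4}$. Payoffs are multilinear and bounded by $1$ in absolute value. Changing one opponent's strategy at a time therefore gives $\|\ell^{(t)}-\ell^{(t-1)}\|_*\le(n-1)\kappa$ for $t\ge2$. The regret is
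$$O\big(\log(2/\kappa)\big)\cdot\big(d/\kappa+n^2\kappa^3T\big),$$
which is the stated bound.

For the running time, note that $N=O(\kappa^{-3})$. The algorithm uses $\lambda_j$ only through the matrix $M_{\lambda_j}$. Each $w_k^\tau$ is a linear function of the matrix $\phi$. Its coefficients are polynomials in $\tau$ of degree less than $N$, so they can be computed and integrated exactly.

It follows that $\lambda_j[\phi]\propto\exp\langle\Theta_j,\phi\rangle$ for an explicitly maintained matrix $\Theta_j$. For a fixed trigger, this exponent is affine in the continuation $\hat\pi$. The total weight of the trigger is computed by a bottom-up pass that sums over actions and multiplies over child information sets. The mean continuation is then computed by a top-down pass, as in Farina et al. [2022b] and Bai et al. [2022]. Combining the at most $|\Sigma|$ triggers gives $M_{\lambda_j}$. ∎

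**Proof of Corollary 5.2.** The upper bound is Theorem 1.1(ii). For the lower bound, take a root information set with one action, followed by $d-2$ pointers. This tree has at most $2^{d-2}+4(d-2)\le2^d$ deviations of either kind. Those triggered at the root set the pointers to any prescribed signs, so Lemma 3.5 applies. ∎
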